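\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Two-consensus theorem under confirmation bias]{A short proof of the
two-consensus theorem for confirmation bias in social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Fernandes (2023), finitely many agents observe public signals,
read the ambiguous ones in the light of their current opinions, and average
their belief parameters over a strongly connected network. Each signal is
ambiguous with a probability strictly between zero and one. The main theorem
states that, if agents give positive weight to both signals and neighbors, all
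opinions converge almost surely to a common limit, which is one of two explicit
values. A single individual obeys the same dichotomy. I give one short proof of
both statements, for every state, all priors, and all bias intensities allowed
by the model. The only limit theorem it uses is the strong law of large numbers
for bounded i.i.d.\ variables. The proof does not rely on the martingale
convergence lemma of the original argument, whose justification has a gap. For
interior states, I also determine exactly when both limits have positive
probability.
\end{abstract}

\maketitle

\section{Introduction}

When evidence can be read in two ways, people tend to choose the reading that
suits what they already believe \citep{Nickerson}. That reading then
strengthens the belief. In a group, it also affects how friends read the next
piece of evidence. It is not obvious that such a feedback loop ever settles.

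\citet{Fernandes} studies this question in a model with an unknown state
$\theta\in[0,1]$ and a stream of public signals, each ambiguous with probability
$\mu\in(0,1)$. Agent $i$ resolves an ambiguous signal in favor of her current
side with probability $\gamma_i\in[\frac12,1]$. She then combines her posterior
parameters with those of her neighbors, giving positive weight to both. The
main theorem of that paper (its Proposition~4, with Proposition~1 for a single
individual) says that in a finite strongly connected network, almost surely,
either all opinions converge to $(1-\mu)\theta+\mu\bar\gamma$ or all converge to
$(1-\mu)\theta+\mu(1-\bar\gamma)$. Here $\bar\gamma$ is the average of the
$\gamma_i$, weighted by social influence.

The two values are easy to guess. They are the average rates at which signals
are read as $1$ when everybody leans right and when everybody leans left. The
difficulty is to show that society cannot hesitate forever, with agents on
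different sides or changing sides.

I settle this by following a single number: the influence-weighted excess of
evidence for the right over evidence for the left. First, averaging keeps each
agent's own excess within a fixed distance of this number. Outside a fixed
interval, therefore, all agents lean the same way and the number moves like an
ordinary random walk. Second, unless all agents are impartial, each visit to the
interval is followed, with probability bounded away from zero, by a prompt and
permanent exit. The expected number of visits is then finite. Third, the strong
law of large numbers gives the limit.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} recalls
the model, Section~\ref{sec:results} states the results, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app:lemmas} proves the first
two steps, and Appendix~\ref{app:proofs} deduces the propositions.

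\section{Literature review and contribution}\label{sec:lit}

The model and the statements of Propositions~\ref{prop:single}
and~\ref{prop:network} below are due to \citet{Fernandes}, whose proof is the
only earlier one I know for networks. It first asserts that opinions converge
(Lemma~4 there). For one individual it invokes exchangeability and martingale
convergence for P\'olya's urn, and for networks it invokes a submartingale from
\citet{JMST}. It then identifies the limit through a spectral decomposition, a
splitting of sums at a mixing time, and a law of large numbers for
non-identically distributed variables.

That route leaves two gaps. The interpreted signals need not be exchangeable and
opinions need not be martingales (Example~\ref{ex:urn}), while the submartingale
of \citet{JMST} concerns agents who update with the true likelihood of their
signals. Moreover, convergence alone would not make an opinion stay on one side
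of $\frac12$, since the limit might be $\frac12$ itself. The present proof shows
directly that society settles on one side. Convergence then follows, and none of
the tools just listed is needed.

For a single individual, the closest works are \citet{RS} and \citet{FHJ}. In
their binary-state models, the net count of perceived signals is a random walk
whose drift depends on its sign, and I borrow this point of view. Such chains
are the oscillating random walks of \citet{Kemperman}; see also \citet{Vo}. The
individual's opinion is also a generalized urn process in the sense of
\citet{HLS}, with a step function as urn function. These works treat
one-dimensional processes, whereas in a network each agent responds to the sign
of her own count.

For networks, weighting agents by the stationary distribution is standard
\citep{DeGroot,GJ}. So is combining this weighted average with a law of large
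numbers; see \citet{MTJ} and, recently, \citet{RC}. In the latter work
interpretations evolve independently of beliefs, so the feedback studied here is
absent.

The two devices in Appendix~\ref{app:lemmas} are classical as well. The
contraction of the spread of a vector by a positive stochastic matrix goes back
to Markov \citep[see][]{Seneta}. Counting visits through the last one is a
textbook transience argument, and forcing a run of favorable steps before a
permanent exit is familiar from random walks in random environments \citep{CZ}.
My contribution is to show that these two devices and the strong law suffice for
the whole theorem.

\section{The model}\label{sec:model}

\subsection*{Notation}
Vectors are columns, $\mathbf 1$ is the vector of ones, $\mathbb I$ is the
identity matrix, and $\ind\{\cdot\}$ is an indicator. The state $\theta$ is
fixed, and all probabilities are computed given $\theta$.

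\subsection{Network structure}
The agents are $N=\{1,\dots,n\}$. Let $g_{ij}=1$ if $i$ listens to $j$ and
$g_{ij}=0$ otherwise, and put $\hat g_{ij}=g_{ij}/\sum_k g_{ik}$. The network is
\emph{strongly connected} if any agent can be reached from any other along
directed links.

\subsection{Signals, initial beliefs and opinions}
Fix $\theta\in[0,1]$ and $\mu\in(0,1)$. The public signals $s_1,s_2,\dots$ are
i.i.d., with
\[
P(s_t=1)=(1-\mu)\theta,\qquad P(s_t=0)=(1-\mu)(1-\theta),\qquad P(s_t=a)=\mu,
\]
where $a$ denotes an ambiguous signal. At date $t$, agent $i$ holds a Beta
belief with parameters $\alpha_{i,t},\beta_{i,t}$, starting from arbitrary
$\alpha_{i,0},\beta_{i,0}\ge1$. Her \emph{opinion} is its mean,
$y_{i,t}=\alpha_{i,t}/(\alpha_{i,t}+\beta_{i,t})$.

\subsection{Interpretation of ambiguous signals}
Each agent has a bias intensity $\gamma_i\in[\frac12,1]$ and is called
\emph{impartial} if $\gamma_i=\frac12$. Let $\psi_{i,t}=\gamma_i$ if
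$y_{i,t-1}\ge\frac12$, and $\psi_{i,t}=1-\gamma_i$ otherwise. Let
$u_1,u_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of the signals.
The indicators that $i$ reads signal $t$ as $1$ and as $0$ are
\[
s^{(1)}_{i,t}=\ind\{s_t=1\}+\ind\{s_t=a\}\,\ind\{u_t\le\psi_{i,t}\},
\qquad s^{(0)}_{i,t}=1-s^{(1)}_{i,t}.
\]

\subsection{Belief evolution}
Each agent gives weight $b$ to her own posterior parameters and weight $1-b$ to
her neighbors' average parameters. With $W=b\,\mathbb I+(1-b)\hat g$, this reads
\begin{equation}\label{eq:update}
\alpha_t=W\alpha_{t-1}+b\,s^{(1)}_t,\qquad
\beta_t=W\beta_{t-1}+b\,s^{(0)}_t .
\end{equation}
In a \emph{networked society}, $0<b<1$ and the network is strongly connected. A
\emph{single individual} has $b=1$ and ignores the others, so I treat her as a
society with $n=1$ and $W=(1)$.

In both cases $W$ is row-stochastic and every entry of $W^n$ is positive: join
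$i$ to $j$ by a path of length less than $n$ and pad it using $W_{ii}\ge b>0$.
Let $\pi$ be the stationary probability vector, $\pi^\top W=\pi^\top$. Its
entries are positive because $\pi^\top=\pi^\top W^n$.

\section{Theoretical results}\label{sec:results}

\subsection{Single individual case}

\begin{proposition}[two opinions]\label{prop:single}
Let $b=1$, $\theta\in[0,1]$, $\mu\in(0,1)$ and $\gamma_i\in[\frac12,1]$. For
every initial belief, $y_{i,t}$ converges almost surely, and its limit is either
\[
y_r=(1-\mu)\theta+\mu\gamma_i\qquad\text{or}\qquad
y_l=(1-\mu)\theta+\mu(1-\gamma_i).
\]
\end{proposition}

In particular, an impartial individual converges to $(1-\mu)\theta+\mu/2$. The
next example shows why the proposition does not follow from the theory of
P\'olya's urn.

\begin{example}\label{ex:urn}
Take $\alpha_{i,0}=\beta_{i,0}=\gamma_i=1$ and $\theta=\mu=\frac12$. The first
two signals are read as $(1,0)$ with probability $\frac34\cdot\frac14$, and as
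$(0,1)$ with probability $\frac14\cdot\frac14$. Also
$\E[y_{i,1}]=\frac7{12}\neq y_{i,0}$. So the readings are not exchangeable and
the opinion is not a martingale.
\end{example}

\subsection{Networked society}
Put $\bar\gamma=\sum_j\pi_j\gamma_j$ and
\[
\bar y_r=(1-\mu)\theta+\mu\bar\gamma,\qquad
\bar y_l=(1-\mu)\theta+\mu(1-\bar\gamma).
\]
\citet{Fernandes} writes $\Pi_{ij}$ for $\pi_j$, where $\Pi=\lim_t W^t$.

\begin{proposition}[two consensuses]\label{prop:network}
Let the network be strongly connected, and let $0<b<1$, $\theta\in[0,1]$,
$\mu\in(0,1)$ and $\gamma_i\in[\frac12,1]$ for all $i$. For all initial beliefs,
almost surely, either $y_{i,t}\to\bar y_r$ for every $i$ or $y_{i,t}\to\bar y_l$
for every $i$. Moreover, if $\bar\gamma>\frac12$, the expected number of dates at
which the opinions are not all strictly on the same side of $\frac12$ is finite.
\end{proposition}

The two values do not depend on $b\in(0,1)$, because $\pi^\top W=\pi^\top$ is
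equivalent to $\pi^\top\hat g=\pi^\top$. Their biases are $\mu(\bar\gamma-\theta)$
and $\mu(1-\bar\gamma-\theta)$, so
\[
(\bar y_l-\theta)^2-(\bar y_r-\theta)^2=\mu^2(2\bar\gamma-1)(2\theta-1).
\]
When $\bar\gamma>\frac12$, this recovers the observation of \citet{Fernandes}
that $\bar y_r$ is the less biased value exactly when $\theta>\frac12$.

Unambiguous signals are what ends hesitation, and the assumption $\mu<1$ cannot
be dropped.

\begin{example}\label{ex:mu1}
Let two agents listen to each other, with $b=\frac12$,
$\mu=\gamma_1=\gamma_2=1$, and initial parameters $(2,1)$ and $(1,2)$. By
induction, almost surely
$\alpha_{1,t}-\beta_{1,t}=\beta_{2,t}-\alpha_{2,t}=\frac12$ for all $t\ge1$. Both
opinions tend to $\frac12$, although $\bar y_r=1$ and $\bar y_l=0$.
\end{example}

The same method identifies which limits occur.

\begin{proposition}[which limit emerges]\label{prop:which}
In the setting of Proposition~\ref{prop:single} or~\ref{prop:network}, suppose
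that $\bar\gamma>\frac12$. For all initial beliefs:
\begin{enumerate}
\item if $\bar y_l\ge\frac12$, the limit is $\bar y_r$ almost surely;
\item if $\bar y_r\le\frac12$, the limit is $\bar y_l$ almost surely;
\item if $\bar y_l<\frac12<\bar y_r$ and $0<\theta<1$, each limit has positive
probability.
\end{enumerate}
\end{proposition}

For one individual, the conditions $y_l>\frac12$ and $y_r<\frac12$ describe the
regions $R$ and $L$ in Proposition~2 of \citet{Fernandes}. Thus that result
extends to networks, and the limit is deterministic on the boundaries
$\bar y_l=\frac12$ and $\bar y_r=\frac12$ as well. Part (3) needs its restriction
on $\theta$. If $\theta=1$, all $\gamma_i=1$ and all initial opinions are at
least $\frac12$, then every signal is read as $1$, whatever the value of $\mu$.

\section{Conclusions}\label{sec:concl}

The two-consensus theorem rests on two facts. Averaging keeps differences in
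accumulated evidence bounded, and a run of unambiguous signals can carry all
agents to one side for good. Once they stay on one side, they are counting
i.i.d.\ observations. The argument also tells which limits can occur at interior
states. It gives no formula for their probabilities in a general network, which
\citet{Fernandes} explores by simulation.

\appendix

\section{Auxiliary definitions and lemmas}\label{app:lemmas}

Everything below applies both to a networked society and to a single individual.
Define
\[
z_t=\frac{\alpha_t-\beta_t}{b},\qquad x_t=\pi^\top z_t,\qquad
\xi_t=s^{(1)}_t-s^{(0)}_t\in\{-1,1\}^n .
\]
Then $z_{i,t}$ has the sign of $y_{i,t}-\frac12$, and \eqref{eq:update} gives
\[
z_t=Wz_{t-1}+\xi_t,\qquad x_t-x_{t-1}=\pi^\top\xi_t\in[-1,1].
\]
The step of $x_t$ is $+1$ when $s_t=1$ and $-1$ when $s_t=0$.

\begin{lemma}[bounded disagreement]\label{lem:spread}
There is a constant $C\ge1$ such that $|z_{i,t}-x_t|\le C$ for all $i$ and $t$,
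on every sample path.
\end{lemma}

\begin{proof}
Let $\rho(v)=\max_i v_i-\min_i v_i$, and let $\varepsilon>0$ be the least entry
of $W^n$. Averaging does not increase $\rho$. Each entry of $W^nv$ is an average
that gives weight at least $\varepsilon$ to a smallest entry of $v$, so
$\rho(W^nv)\le(1-\varepsilon)\rho(v)$. Since $\rho$ is subadditive and
$z_t=W^tz_0+\sum_{k=0}^{t-1}W^k\xi_{t-k}$,
\[
\rho(z_t)\le\rho(z_0)+2\sum_{k\ge0}(1-\varepsilon)^{\lfloor k/n\rfloor}
=\rho(z_0)+\frac{2n}{\varepsilon}=:C .
\]
Finally, $x_t$ lies between the smallest and largest entries of $z_t$.
\end{proof}

Let $r_t$ be the value that $\pi^\top\xi_t$ would take if all agents leaned
right:
\[
r_t=2\Big(\ind\{s_t=1\}+\ind\{s_t=a\}\sum_i\pi_i\ind\{u_t\le\gamma_i\}\Big)-1 .
\]
Define $\ell_t$ in the same way, with $1-\gamma_i$ in place of $\gamma_i$. The
pairs $(r_t,\ell_t)$ depend only on $(s_t,u_t)$, so they are i.i.d. They are
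bounded, with $\E[r_t]=2\bar y_r-1$ and $\E[\ell_t]=2\bar y_l-1$. By
Lemma~\ref{lem:spread}, all opinions at date $t$ are above $\frac12$ if $x_t>C$,
and all are below $\frac12$ if $x_t<-C$. Hence
\begin{equation}\label{eq:steps}
x_{t+1}-x_t=
\begin{cases}
r_{t+1}&\text{if }x_t>C,\\
\ell_{t+1}&\text{if }x_t<-C.
\end{cases}
\end{equation}

\begin{lemma}[finite hesitation]\label{lem:exit}
If $\bar\gamma>\frac12$, then $\sum_{t\ge0}P(|x_t|\le C)<\infty$.
\end{lemma}

\begin{proof}
Suppose first that $\theta\ge\frac12$. Then $P(s_t=1)>0$ and $\E[r_t]>0$. By the
strong law, the partial sums of $(r_t)$ are almost surely bounded below. So there
is an integer $K\ge1$ such that, with positive probability,
$K+r_1+\dots+r_k>2C$ for all $k\ge0$. Let $E_t$ be the event that
\[
s_{t+1}=\dots=s_{t+K}=1\qquad\text{and}\qquad
K+\sum_{j=1}^{k}r_{t+K+j}>2C\ \text{ for all }k\ge0 .
\]
Its two conditions involve disjoint sets of dates, so $P(E_t)=\delta$ for some
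$\delta>0$ that does not depend on $t$. It involves only dates after $t$, so it
is independent of $x_t$.

If $|x_t|\le C$ and $E_t$ occurs, then $x_{t+K}=x_t+K>C$. By \eqref{eq:steps} and
induction on $k$,
\begin{equation}\label{eq:escape}
x_{t+K+k}=x_t+K+\sum_{j=1}^{k}r_{t+K+j}>C\qquad\text{for all }k\ge0 .
\end{equation}
Thus, on any path, at most $K$ dates $t$ satisfy both $|x_t|\le C$ and $E_t$: if
$t$ is the first, all of them lie in $\{t,\dots,t+K-1\}$. Taking expectations,
\[
\delta\sum_{t\ge0}P(|x_t|\le C)
=\sum_{t\ge0}P\big(\{|x_t|\le C\}\cap E_t\big)\le K .
\]

If $\theta<\frac12$, then $P(s_t=0)>0$ and $\E[-\ell_t]>0$. The same argument
applies with $-x_t$, $-\ell_t$ and the signal $0$ in place of $x_t$, $r_t$ and
the signal $1$.
\end{proof}

\section{Proofs of the propositions}\label{app:proofs}

\begin{proof}[Proof of Propositions~\ref{prop:single} and~\ref{prop:network}]
If $\bar\gamma=\frac12$, all agents are impartial and $x_t-x_{t-1}=r_t$ for every
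$t$. If $\bar\gamma>\frac12$, Lemma~\ref{lem:exit} shows that the number of dates
with $|x_t|\le C$ has finite mean, which gives the last assertion of
Proposition~\ref{prop:network}. That number is then almost surely finite. Steps
of size at most $1$ cannot jump over $[-C,C]$, so either $x_t>C$ for all large
$t$ or $x_t<-C$ for all large $t$, and \eqref{eq:steps} applies.

In every case, almost surely, the steps of $(x_t)$ differ from one of the two
sequences $(r_t)$, $(\ell_t)$ at only finitely many dates. By the strong law for
these two sequences, $x_t/t$ tends to $2\bar y_r-1$ or to $2\bar y_l-1$,
respectively. Adding the equations in \eqref{eq:update} gives
$\alpha_t+\beta_t=W^t(\alpha_0+\beta_0)+bt\,\mathbf 1$. Together with
Lemma~\ref{lem:spread}, this yields, for every $i$,
\[
2y_{i,t}-1=\frac{b\,z_{i,t}}{\alpha_{i,t}+\beta_{i,t}}
=\frac{x_t+O(1)}{t+O(1)} .
\]
So all opinions tend to $\bar y_r$ or all tend to $\bar y_l$. The case $n=1$ is
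Proposition~\ref{prop:single}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:which}]
By the preceding proof, almost surely either $x_t>C$ eventually and the limit is
$\bar y_r$, or $x_t<-C$ eventually and the limit is $\bar y_l$.

(1) In the second case, \eqref{eq:steps} shows that the sums
$L_t=\ell_1+\dots+\ell_t$ are bounded above. If $\bar y_l>\frac12$, this has
probability zero by the strong law. If $\bar y_l=\frac12$, then $\ell_t$ has mean
zero and positive variance, since $|\ell_t|=1$ when $s_t\ne a$. By the central
limit theorem, $P(L_t>\sqrt t)$ has a positive limit, so
$P(\sup_tL_t=\infty)>0$. This is a tail event, so it has probability one by
Kolmogorov's zero-one law. Part (2) is symmetric.

(3) Enlarge $C$ so that $|x_0|\le C$; Lemma~\ref{lem:spread} and
\eqref{eq:steps} remain true. The construction of $E_0$ in Lemma~\ref{lem:exit}
needs only $P(s_t=1)>0$ and $\E[r_t]>0$, and both hold here. By
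\eqref{eq:escape}, the limit is $\bar y_r$ almost surely on $E_0$, which has
positive probability. The symmetric event gives $\bar y_l$.
\end{proof}

\end{document}
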